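\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\I{\mathbf{1}}
\def\Sc{\mathcal{S}}
\def\Ac{\mathcal{A}}
\def\Zc{\mathcal{Z}}
\def\Bc{\mathcal{B}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}
\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}
\def\Xc{\mathcal{X}}
\def\Ot{\tilde{\mathcal{O}}}
\def\ct{\tilde c}

\title{Kernelized Reinforcement Learning with Unknown Smoothness:\\ The Exact Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order optimal policies for kernelized reinforcement learning (RL) need to know the smoothness $\nu$ of the kernel. In kernelized bandits this is unavoidable: no policy is optimal for two different Mat\'ern kernels. We show that RL behaves differently. We consider episodic problems with continuous states of dimension $d_S$, continuous actions of dimension $d_A\le d_S/2$, and initial states drawn from a bounded density. We give a single policy that attains the minimax regret exponent simultaneously for all Mat\'ern kernels with $\nu\le d_S(2d_S+d_A)/(2d_A)$, and we prove that this range cannot be enlarged. More generally, we characterize all regret exponents, as functions of $\nu$, that one policy can attain. The policy uses domain partitioning to check a smoothness hypothesis at a polynomially smaller regret than is needed to learn without it. Its regret is polynomial in the episode length.
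\end{abstract}

\section{Introduction}

Kernel models give a tractable way to study reinforcement learning (RL) with nonlinear function approximation. The rewards and transition densities are assumed to lie in a reproducing kernel Hilbert space (RKHS), typically that of a Mat\'ern kernel with smoothness $\nu$. The regret bounds of \citet{yang2020} for this model can be superlinear in the number $T$ of episodes. \citet{vakili2023} proposed domain partitioning as a route to order optimal regret. A gap in their covering argument was noted by \citet{maran2024}, who proved a sublinear bound for every $\nu$, and the optimal rate was posed as an open problem by \citet{vakili2024}.

For Mat\'ern kernels, \citet{hu2026} recently found this rate. Let $d_S$ and $d_A$ be the state and action dimensions, and put
\begin{equation}\label{eq:star}
d=d_S+d_A,\qquad \sigma=\nu+\frac{d_S}{2},\qquad \theta^\star(\nu)=\frac{\sigma+d}{2\sigma+d}.
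\end{equation}
With adversarial initial states, the minimax exponent of $T$ is the larger of $\theta^\star(\nu)$ and $\frac{\nu+d_A}{2\nu+d_A}$. The second quantity is the cost of a bandit problem at a single initial state. It does not arise when initial states have a bounded density, which is the case we study.

All of these policies take $\nu$ as an input. In \citet{vakili2023}, for example, $2\nu$ is the exponent in the rule that splits the domain. The smoothness of an unknown environment is rarely available, and it determines the exponent of the regret. We ask whether order optimal regret is possible without it.

\textbf{Special case of bandits.} Without states, the answer is no. \citet{liu2023} proved that no bandit policy on an interval is minimax optimal for two different half-integer values of $\nu$. The same obstruction holds for H\"older classes \citep{locatelli2018}, where \citet{hadiji2019} found all attainable exponents. The reason is that ruling out a narrow peak in the reward costs as much as locating it.

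\textbf{Main contribution.} We determine the attainable exponents in RL when $d_S\ge2d_A$ and episodes have at least two steps. The dimension condition is natural in control, where the state often contains a position and a velocity for each actuator. For $m\in[\frac12,1]$, define
\begin{equation}\label{eq:front}
\theta_m(\nu)=\max\left\{m,\ \theta^\star(\nu),\ 1-m\,\frac{\nu+d_S/2}{\nu+d}\right\}.
\end{equation}
One policy can have regret $T^{\theta(\nu)+o(1)}$ for all $\nu>0$ if and only if $\theta\ge\theta_m$ for some $m$ (Theorem~\ref{thm:front}). In particular, a policy that knows neither the smoothness nor the RKHS norm attains the minimax exponent on the whole range
\[
0<\nu\le \frac{d_S(2d_S+d_A)}{2d_A},
\]
and no policy does so on a larger range. For four state variables and one control, the range is $0<\nu\le18$. It always contains $(0,5]$. For a finite list of candidate values of $\nu$ and a known norm bound, our upper bound holds up to factors polynomial in $\log T$ and the episode length (Theorem~\ref{thm:regret}).

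The result comes from a gap between learning and checking. To reach accuracy $\epsilon$ at smoothness $\nu$, cut the domain into cubes of side $\epsilon^{1/\sigma}$. This gives $J$ state cubes and $K$ action cubes. Learning on this partition costs regret $JK/\epsilon$. We show that checking whether a coarser partition suffices costs only $K\sqrt J/\epsilon$, and that this cost is necessary.

Two ingredients are needed to reach it. First, a standard quadratic test would cost $K\sqrt{JK}/\epsilon$. We remove the extra $\sqrt K$ by concentrating the samples of each state cube on one random action cube, and treating the few cubes with a large error separately (Theorem~\ref{thm:reg}). Second, the agent has to reach the states that it wants to check, although it cannot afford to learn the dynamics. We show that an estimate with a small multiplicative error suffices for this purpose and is cheap enough (Theorem~\ref{thm:exp}). Our results are statistical, and the policy is not computationally efficient.

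\textbf{Other related work.} Domain partitioning for Mat\'ern kernels goes back to \citet{janz2020}. Local polynomials were used in RL by \citet{maran2024}, and \citet{hu2026} exploit the fact that their errors share one Sobolev norm, as we do. That testing is easier than estimation is classical \citep{ingster2003}. \citet{foster2019} used this for model selection in linear contextual bandits with finitely many actions; see also \citet{muthukumar2022}. \citet{lee2021} study model selection in RL, at a polynomial cost in regret. \citet{gur2022} adapt to smoothness in finite-armed contextual bandits under a self-similarity assumption, which we do not make. Our analysis borrows global optimism from \citet{jin2021}, the coverability argument from \citet{xie2023}, and the $1+1/H$ recursion from \citet{azar2017}. The induction on estimated action gaps follows \citet{simchi2022}.

\section{Preliminaries and Problem Formulation}

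\subsection{Episodic Markov Decision Processes}

We consider a Markov decision process (MDP) with $\Sc=[0,1]^{d_S}$, $\Ac=[0,1]^{d_A}$ and $\Zc=\Sc\times\Ac$. Throughout, $d_S\ge2d_A\ge2$. Each episode has $H$ steps and starts from an independent state with unknown density $p_0$. After playing $z=(s,a)$ at step $h$, the agent observes a reward in $[0,1]$ with mean $r_h(z)$ and a next state with density $p_h(\cdot|z)$. Their joint law depends only on $h$ and $z$. We write $[P_hV](z)=\int V(s')p_h(s'|z)\,ds'$.

A policy $\pi$ for one episode may be randomized and history dependent. Let $v(\pi)$ be its expected total reward, $v^\star=\sup_\pi v(\pi)$, and $\Delta(\pi)=v^\star-v(\pi)$. The agent knows $T$ and uses $\pi^t$ in episode $t$. Its regret is
\[
\Rc(T)=\sum_{t=1}^T\Delta(\pi^t).
\]

\subsection{Mat\'ern Kernels}

Let $\|f\|_\nu^2$ be the infimum of $\int(1+|\omega|^2)^{\nu+d/2}|\hat F(\omega)|^2d\omega$ over extensions $F$ of $f$ to $\mathbb R^d$, and let $\Bc_\nu$ be the unit ball. Up to a constant, this is the RKHS norm of a Mat\'ern kernel with smoothness $\nu$. Other length scales give equivalent norms. The norm increases with $\nu$.

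The \emph{entropy} of a function class at scale $x$ is the logarithm of its $x$-covering number in the supremum norm. For $1/w\in\mathbb N$, partition $\Zc$ into cubes $I$ of side $w$. Let $\Pi_w$ be the $L^2$ projection, on each cube, onto polynomials of total degree at most a fixed integer exceeding $\nu+d/2$. Put $\rho_I(f)=\sup_I|f-\Pi_wf|$. We use two classical facts about Sobolev spaces.

\begin{lemma}[\citealp{birman1967}]\label{lem:bs}
The entropy of $\Bc_\nu$ at scale $x$ is at most $Cx^{-q}$, where $q=\frac{2d}{2\nu+d}<2$. Moreover, $\sum_I\rho_I(f)^2\le Cw^{2\nu}\|f\|_\nu^2$. The constant depends only on $\nu$, $d$ and the degree.
\end{lemma}

\subsection{Technical Assumption}

We use the RKHS assumption of \citet{vakili2023}, with a general radius $u\ge1$.

\begin{assumption}\label{ass}
The MDP belongs to the class $\Mc(\nu,u)$ defined by $p_0\le u$, $\|r_h\|_\nu\le u$ and $\|p_h(s'|\cdot)\|_\nu\le u$, for all $h$ and $s'$.
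\end{assumption}

Our policy is given $u$ and a finite list $\Vc$ that contains the true smoothness. Theorem~\ref{thm:front} removes both inputs. We use one polynomial degree for the whole list, and denote the dimension of the polynomial space by $D$.

We make two normalizations for the upper bound. First, we multiply all norms and $u$ by one constant, so that $\|f\|_\infty\le\|f\|_\nu$ for all $\nu\in\Vc$. Assumption~\ref{ass} then gives
\begin{equation}\label{eq:closed}
\|P_hV\|_\nu\le u\|V\|_\infty,\qquad\text{and the density of $s_h$ is at most $u$ under every policy.}
\end{equation}
Second, we only play actions in a finite grid, so fine that rounding an action changes each function in these unit balls by at most $1/T$. The optimal state-action value functions have norm at most $uH$, so this adds at most $uH^2$ to the regret. Actions, policies and $v^\star$ in the upper bound refer to this grid. Its size never enters the analysis.

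Constants $C$ depend only on $d$ and $\Vc$. The notation $\Ot$ hides a factor $(CuH\log T)^C$. \emph{With high probability} (w.h.p.) means with failure probability at most $(uHT)^{-C}$, for a constant as large as we wish. We take union bounds over polynomially many such events without comment.

\section{Domain Partitioning Adaptive Value Iteration Policy}

The policy keeps one estimate $Q=(Q_h)_{h\le H}$, with values in $[0,H]$, for each $\nu\in\Vc$. It repeatedly halves the error of this estimate. Each time, it first tries to do so cheaply by supposing that the true smoothness is some $\nu'\ge\nu$, and it checks this supposition from data.

\subsection{Domain Partitioning}\label{sec:part}

Fix $\nu\le\nu'$ in $\Vc$ and an accuracy $\epsilon\in\{\frac12,\frac14,\dots\}$. The symbols $\sigma$ and $q$ refer to $\nu$. Let $w$ and $w'$ be the largest powers of $\frac12$ such that
\[
w\le\epsilon^{1/\sigma},\qquad w'\le w^{(2\nu+d)/(2\nu'+d)}.
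\]
Then $w\le w'$. Cubes of side $w$ are \emph{fine}, and cubes of side $w'$ are \emph{coarse}. Set
\begin{gather*}
J=w^{-d_S},\qquad K=w^{-d_A},\qquad J'=(w')^{-d_S},\qquad K'=(w')^{-d_A},\\
\tau=\max\{\sqrt J,J'\},\qquad n=\lceil K\tau/\epsilon^2\rceil.
\end{gather*}

The subroutine \textsc{Regress} solves the following problem on these partitions. It receives i.i.d.\ \emph{contexts} $X=(s,\Dc)$, where $s$ has density at most $u$ and $\Dc$ is a nonempty set of actions. For each context it picks $a\in\Dc$ and observes an independent label in $[0,1]$ with mean $f(s,a)$. It then either rejects or returns $\hat f\in\Bc_\nu$. Its error is measured by
\[
\|f-\hat f\|_{\rm mix}^2=\E\max_{a\in\Dc}\,(f-\hat f)^2(s,a).
\]
The subroutine tests whether $f$ is close to a polynomial on each coarse cube, and fits such polynomials if so. It is specified in Appendix~\ref{app:reg}.

\subsection{Exploration}\label{sec:exp}

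The subroutine \textsc{Explore} produces the contexts. Given $Q$, define the action gaps and their scaled version by
\[
c_h(s,a)=\max_{a'}Q_h(s,a')-Q_h(s,a),\qquad \ct_h=\frac{c_h}{500uH^3}.
\]
Write $c(\pi)=\E_\pi\sum_hc_h(z_h)$, and define $\ct(\pi)$ likewise. Let $\Xc=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$. For $z=(s,a)$, let $x_h(z)$ be the smallest $x\in\Xc$ with $x\ge\ct_h(z)$. Thus $x_h(z)\le2\ct_h(z)+\epsilon$. For a function $\psi_h$, put
\[
\Dc_h(z)=\{a':\ct_h(s,a')\le x_h(z)\},\qquad \psi_h^*(z)=\max_{a'\in\Dc_h(z)}|\psi_h(s,a')|.
\]

\textbf{Reduced action sets.} Every finite set $E$ of actions has a subset $E'$ of size at most $(CH)^D$ such that $\max_E|p|\le(1+\frac1H)\max_{E'}|p|$ for all polynomials of our degree. To see this, take a $\frac1{2H}$-net of the unit sphere of these polynomials in $\ell_\infty(E)$, and keep one point where each element of the net has modulus one. Let $\Ac_h(s)$ consist of one greedy action of $Q$ and one such subset of $\{a\in\alpha:\ct_h(s,a)\le x\}$, for each fine action cube $\alpha$ and each $x\in\Xc$. Then $|\Ac_h(s)|=\Ot(K)$.

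\textbf{Candidates.} Let $\Fc=\{f\in u\Bc_\nu:0\le f\le1\}$. A candidate is a tuple $(f_h,\psi_h)_{h\le H}$ with $f_h\in\Fc$, $\psi_h\in\Bc_\nu$ and $f_H=0$. It defines
\begin{equation}\label{eq:W}
U_h=f_h+\frac{|\psi_h|}{H}-\ct_h,\qquad W_h(s)=\min\Big\{1,\max_{a\in\Ac_h(s)}U_h(s,a)\Big\}\in[0,1].
\end{equation}
Here $\psi_h$ represents an error that could still be hidden from the data, and $W_h$ is the value of searching for it. Let $\gamma=(1+\frac1H)^2$. For $f,g\in\Fc$ and $x\in\Xc$, define the weight
\[
\chi_{f,g,x}=\min\big\{1,\ n^{(f-\gamma g)/x-2}\big\}.
\]
Superscripts $i$ index the exploration rounds of the current call. A candidate is \emph{feasible} in round $t$ if
\begin{align}
\sum_{i<t}\psi_h^*(z_h^i)^2&\le\beta n\epsilon^2 &&(h\le H),\label{eq:c1}\\
\sum_{i<t}\chi_{f_h,g,x}(z_h^i)\Big[f_h(z_h^i)-\big(1+\tfrac1H\big)W_{h+1}(s_{h+1}^i)-\frac x8\Big]&\le\beta x^{-q}&&(h<H,\ g\in\Fc,\ x\in\Xc).\label{eq:c2}
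\end{align}
The zero candidate is always feasible.

\textsc{Explore} first plays the greedy policy of $Q$ for $n$ episodes and stores the initial states. In each round $t=1,\dots,n$, it picks a feasible candidate that maximizes the average of $W_1$ over these states, to within $\epsilon$. It plays for one episode the policy $\pi_t$ that maximizes $U_h(s,\cdot)$ over $\Ac_h(s)$. It returns the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_n$.

\subsection{$\pi$-AVI}

A call \textsc{Refine}$(\nu,\nu',\epsilon,Q)$ has three parts.
\begin{enumerate}
\item Run \textsc{Explore} to get $\bar\pi$, and set $V'_{H+1}=0$.
\item For $h=H,\dots,1$, run \textsc{Regress} with one fresh episode per context. Follow $\bar\pi$ until it proposes $z_h$, and present $(s_h,\Dc_h(z_h))$. Play the action chosen by \textsc{Regress}, and be greedy for $Q$ afterwards. The label is the reward at step $h$ plus $V'_{h+1}(s_{h+1})$, all divided by $uH$. If \textsc{Regress} rejects, the call fails. Otherwise let $Q'_h$ be $uH\hat f$ clipped to $[0,H-h+1]$, and let $V_h'=\max_aQ_h'$.
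\item Play the greedy policy of $Q'$ for $n$ episodes. Return $Q'$ and the average total reward $\hat v$.
\end{enumerate}

Algorithm~\ref{alg} gives the full policy, adaptive value iteration with domain partitioning ($\pi$-AVI). The estimate for $\nu$ is refined down to the accuracy
\begin{equation}\label{eq:final}
\epsilon_\nu=\max\big\{T^{-\sigma/(2\sigma+d)},\ T^{-m\sigma/(\nu+d)}\big\}.
\end{equation}
The thresholds $\beta$, $\Lambda$ and $\Lambda'$ are $\Ot(1)$. They are chosen sufficiently large, in this order.

\begin{algorithm}[ht]
\caption{The $\pi$-AVI policy. It stops after $T$ episodes.}\label{alg}
\begin{algorithmic}[1]
\State Input: $\Vc$, $u$, $m$, $T$. Set $\underline v=0$, $\hat\pi$ arbitrary, and $Q^\nu=0$ for all $\nu\in\Vc$.
\For{$\epsilon=\frac12,\frac14,\dots$ while $\epsilon\ge\min_\nu\epsilon_\nu$}
\For{each $\nu\in\Vc$ that has not been discarded and has $\epsilon_\nu\le\epsilon$}
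\State Call \textsc{Refine}$(\nu,\nu',\epsilon,Q^\nu)$ for $\nu'\ge\nu$ in $\Vc$, in decreasing order, until a call succeeds.
\State Stop a call as failed if its running sum of ($\underline v\,-$ total reward) exceeds $\Lambda'n\epsilon$.
\State If no call succeeds, discard $\nu$.
\State Otherwise set $Q^\nu\gets Q'$. If also $\hat v-\Lambda\epsilon>\underline v$, set $\underline v\gets\hat v-\Lambda\epsilon$ and let $\hat\pi$ be greedy for $Q'$.
\EndFor
\EndFor
\State Play $\hat\pi$ in the remaining episodes.
\end{algorithmic}
\end{algorithm}

\textbf{Runtime complexity.} The optimization in \textsc{Explore} is nonconvex, as in other globally optimistic methods. We do not claim a polynomial runtime.

\section{Main Results and Regret Analysis}

We first state the guarantees of the two subroutines, and then bound the regret. Omitted proofs are in the appendix.

\subsection{Certified State-Action Value Functions}

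\begin{theorem}[Certified Regression]\label{thm:reg}
\textsc{Regress} uses $\Ot(n)$ contexts. There is $\Lambda_0=\Ot(1)$ such that, for every $f\in\Bc_\nu$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If it does not reject, then $\|f-\hat f\|_{\rm mix}^2\le\Lambda_0\epsilon^2$.
\item[(ii)] If $f\in\Bc_{\nu'}$, it does not reject.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exploration]\label{thm:exp}
Let the MDP be in $\Mc(\nu,u)$ and let $Q$ be arbitrary. The following hold w.h.p., with hidden factors that do not depend on $Q$.
\begin{enumerate}
\item[(i)] $\ct(\bar\pi)=\Ot(\epsilon)$.
\item[(ii)] For all $\psi_1,\dots,\psi_H\in\Bc_\nu$ with $\E_{\bar\pi}\psi_h^*(z_h)^2\le\Lambda_0\epsilon^2$, and all policies $\pi$,
\[
\E_\pi\sum_h|\psi_h(z_h)|\le26H^2\,\ct(\pi)+\Ot(\epsilon).
\]
\end{enumerate}
\end{theorem}

\begin{definition}[Accuracy]
Let $V_h=\max_aQ_h$, $V_{H+1}=0$ and $\delta_h=r_h+P_hV_{h+1}-Q_h$. We call $Q$ $\eta$-accurate if $\E_\pi\sum_h|\delta_h(z_h)|\le\frac12\Delta(\pi)+\eta$ for every policy $\pi$.
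\end{definition}

The gaps of an accurate estimate measure the true loss of every policy. Indeed, with $v_Q=\E V_1(s_1)$, telescoping gives
\[
c(\pi)=\Delta(\pi)+v_Q-v^\star+\E_\pi\sum_h\delta_h(z_h).
\]
An optimal policy has $c\ge0$, so $v_Q-v^\star\ge-\eta$. The greedy policy has $c=0$, so $v_Q-v^\star\le\eta$. Hence, for every $\pi$,
\begin{equation}\label{eq:gap}
\Delta(\pi)\le2c(\pi)+4\eta,\qquad c(\pi)\le\tfrac32\Delta(\pi)+2\eta.
\end{equation}

\begin{lemma}[One Refinement]\label{lem:ref}
Let the MDP be in $\Mc(\nu,u)$ and let $Q$ be $2\Lambda\epsilon$-accurate. W.h.p., a call \textsc{Refine}$(\nu,\nu',\epsilon,Q)$ that is not stopped from outside has regret $\Ot(n\epsilon)$, and any output $Q'$ is $\Lambda\epsilon$-accurate. If the MDP is in $\Mc(\nu',u)$, the call succeeds.
\end{lemma}

\begin{proof}
The regression function at step $h$ is $f=(r_h+P_hV'_{h+1})/(uH)$. It is fixed before its data are drawn. By \eqref{eq:closed}, it lies in $\Bc_\nu$, and in $\Bc_{\nu'}$ if the MDP is in $\Mc(\nu',u)$. Theorem~\ref{thm:reg}(ii) gives the last claim.

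Suppose no step rejects, and put $\psi_h=(f-\hat f)/2\in\Bc_\nu$. Theorem~\ref{thm:reg}(i) gives $\E_{\bar\pi}\psi_h^*(z_h)^2\le\Lambda_0\epsilon^2$. Clipping only reduces the error, so the residuals of $Q'$ satisfy $|\delta_h'|\le2uH|\psi_h|$. By Theorem~\ref{thm:exp}(ii) and \eqref{eq:gap},
\[
\E_\pi\sum_h|\delta'_h(z_h)|\le\tfrac18c(\pi)+\Lambda_1\epsilon\le\tfrac3{16}\Delta(\pi)+\big(\tfrac12\Lambda+\Lambda_1\big)\epsilon,
\]
where $\Lambda_1=\Ot(1)$ does not depend on $\Lambda$. Take $\Lambda\ge2\Lambda_1$.

The exploration rounds have total scaled gap $n\ct(\bar\pi)$. Each regression episode has scaled gap at most $2\ct(\bar\pi)+\epsilon$, whichever actions \textsc{Regress} selects. All other episodes are greedy for an accurate estimate. The regret bound follows from Theorem~\ref{thm:exp}(i) and \eqref{eq:gap}.
\end{proof}

\subsection{Regret of $\pi$-AVI}

\begin{theorem}[Regret of $\pi$-AVI]\label{thm:regret}
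Fix a finite list $\Vc$ and $m\in[\frac12,1]$. For every $\nu^\star\in\Vc$ and every MDP in $\Mc(\nu^\star,u)$,
\[
\Rc(T)=\Ot\big(T^{\theta_m(\nu^\star)}\big),
\]
with high probability and in expectation.
\end{theorem}

\begin{proof}
A call lasts $\Ot(n)$ episodes, and $n\ge\epsilon^{-2}$. By Azuma's inequality, on every prefix of a call the total reward differs from $\sum_tv(\pi^t)$ by $\Ot(\sqrt n)=\Ot(n\epsilon)$. For large $\Lambda$, each $\hat v$ is within $\Lambda\epsilon$ of its mean. Thus $\underline v\le v(\hat\pi)\le v^\star$ at all times.

\emph{Correct hypotheses survive.} Let $\nu\le\nu^\star$. The estimate $Q^\nu=0$ is $\Lambda$-accurate if $\Lambda\ge H$. We apply Lemma~\ref{lem:ref} by induction on the stages. The monitored sum in each call for $\nu$ is at most its regret plus $\Ot(n\epsilon)$, so for large $\Lambda'$ the call is never stopped. Some call with $\nu'\ge\nu^\star$ succeeds, and the new $Q^\nu$ is $\Lambda\epsilon$-accurate. By \eqref{eq:gap}, we then have $v^\star-\underline v\le6\Lambda\epsilon$. Taking $\nu=\nu^\star$ shows that $v^\star-\underline v=\Ot(\epsilon+\epsilon_{\nu^\star})$ during stage $\epsilon$, and that $v^\star-\underline v=\Ot(\epsilon_{\nu^\star})$ after the last stage.

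\emph{Regret of any call.} Now let $\nu$ be arbitrary. By the stopping rule, a call that uses $\ell$ episodes has regret at most $\Ot(n\epsilon)+\ell(v^\star-\underline v)=\Ot(n\epsilon+\ell\epsilon_{\nu^\star})$. There are $\Ot(1)$ calls, so
\[
\Rc(T)=\Ot\Big(T\epsilon_{\nu^\star}+\max_{\rm calls}n\epsilon\Big).
\]
The first term is at most $T^{\theta_m(\nu^\star)}$ by \eqref{eq:final}.

\emph{Size of a call.} Every call that is made has $\nu'\ge\nu^\star$. Put $y=\frac{2\nu+d}{2\nu'+d}\le1$. Since $\epsilon\ge\epsilon_\nu$,
\[
\frac{K\sqrt J}{\epsilon}\le C\epsilon^{-(\nu+d)/\sigma}\le CT^m,\qquad \frac{KJ'}{\epsilon}\le CT^{(\sigma+d_A+yd_S)/(2\sigma+d)}.
\]
Since $d_S\ge d_A$, we have $d_A+yd_S-\frac d2\le\frac{yd}2$. With $\sigma'=\nu'+d_S/2$, we also have $y\le\frac{2\sigma+d}{2\sigma'+d}$. The last exponent is therefore at most $\frac12+\frac{d}{2(2\sigma'+d)}=\theta^\star(\nu')\le\theta^\star(\nu^\star)$. The bound in expectation follows because $\Rc(T)\le HT$.
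\end{proof}

\subsection{The Price of Adaptation}

\begin{definition}[Attainable Exponents]
Fix $H$, $d_S$ and $d_A$. A function $\theta$ on $(0,\infty)$ is attainable if there is one learning policy, which may depend on $T$, such that for all $\nu>0$, $u\ge1$ and $\zeta>0$,
\[
\sup_{\Mc(\nu,u)}\E\,\Rc(T)=\mathcal O\big(T^{\theta(\nu)+\zeta}\big).
\]
\end{definition}

\begin{theorem}[Attainable Exponents]\label{thm:front}
Let $H\ge2$ and $d_S\ge2d_A$. A function $\theta$ is attainable if and only if there is $m\in[\frac12,1]$ with $\theta(\nu)\ge\theta_m(\nu)$ for all $\nu>0$.
\end{theorem}

Taking $m=\theta^\star(\nu)$ shows that $\theta^\star(\nu)$ is the minimax exponent for a known $\nu$ in our setting.

\begin{corollary}[When Adaptation Is Free]
One policy attains the minimax exponent $\theta^\star(\nu)$ for all $\nu\in[\nu_1,\nu_2]$ if and only if
\[
\frac{2\nu_2+2d_S+d_A}{2\nu_1+2d_S+d_A}\le1+\frac{d_S}{d_A}.
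\]
It does so for all $\nu\in(0,\nu_2]$ if and only if $\nu_2\le d_S(2d_S+d_A)/(2d_A)$.
\end{corollary}

\begin{proof}
By \eqref{eq:front}, $\theta_m(\nu)=\theta^\star(\nu)$ exactly when $\frac{d_A}{2\sigma+d}\le2m-1\le\frac{d}{2\sigma+d}$. Both ends decrease in $\nu$, and $2\sigma+d=2\nu+2d_S+d_A$. Compare the left end at $\nu_1$, or its limit at $0$, with the right end at $\nu_2$.
\end{proof}

\section{Conclusion}

We characterized the regret exponents that are attainable in Mat\'ern kernel RL when the smoothness is unknown. In contrast with kernelized bandits, one policy has the optimal exponent over a wide and exactly determined range of kernels. Our results require $d_S\ge2d_A$ and independent initial states with a bounded density. We have not determined the attainable exponents without these conditions. It also remains open whether they can be reached in polynomial time.

\appendix

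\section{Auxiliary Lemmas}

We use the following standard martingale Chernoff bound.

\begin{lemma}\label{lem:ch}
Let $Y_i\in[0,1]$ be adapted with conditional means $y_i$, and let $\kappa\in(0,1]$. With probability at least $1-\delta$, for all $t$, each of $\sum_{i\le t}Y_i$ and $\sum_{i\le t}y_i$ is at most $1+\kappa$ times the other, plus $C\kappa^{-1}\log(2/\delta)$.
\end{lemma}

\begin{lemma}[Comparison of Norms]\label{lem:tr}
Let $X_1,\dots,X_n$ be adapted, and let $\E_i$ denote expectation under the conditional law of $X_i$. Consider a class of $[0,1]$-valued functions with entropy $\Ot(x^{-2})$. W.h.p., for all $g$ in the class and all $t\le n$, each of $\sum_{i\le t}g(X_i)^2$ and $\sum_{i\le t}\E_ig^2$ is at most $96$ times the other, plus $\Ot(1)$.
\end{lemma}

\begin{proof}
Let $x$ range over the powers of two in $[1/n,1]$. If $\tilde g$ approximates $g$ in an $x$-net, then $\I\{g>3x\}\le\I\{\tilde g>2x\}\le\I\{g>x\}$. Apply Lemma~\ref{lem:ch} with $\kappa=1$ to the middle indicators. A union bound over the net gives an additive term $\Ot(x^{-2})$. Multiply by $36x^2$, sum over $x$, and use
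\[
g^2\le\frac{36}{n^2}+36\sum_xx^2\I\{g>3x\},\qquad \sum_xx^2\I\{g>x\}\le\tfrac43g^2.\qedhere
\]
\end{proof}

\begin{lemma}[Coverability, after \citealp{xie2023}]\label{lem:cov}
Let $p_1,\dots,p_n\le u$ be densities with respect to a measure of total mass $A$. Let $g_t$ take values in $[0,1]$ and satisfy $\sum_{i<t}\int g_t^2p_i\le B$. Then
\[
\sum_{t\le n}\int g_tp_t\le2uA+\sqrt{2uABn\log n}.
\]
\end{lemma}

\begin{proof}
Put $S_t=\sum_{i<t}p_i$. Pointwise, $\sum_tp_t\I\{S_t<u\}\le2u$, which gives the first term. Also, $\sum_t\I\{S_t\ge u\}p_t/S_t\le2\log n$, because $y\le2\log(1+y)$ on $[0,1]$. By Cauchy--Schwarz, the remaining part is at most
\[
\Big(\sum_t\int g_t^2S_t\Big)^{1/2}\Big(\sum_t\int\I\{S_t\ge u\}\frac{p_t^2}{S_t}\Big)^{1/2}\le\sqrt{nB}\sqrt{2uA\log n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:reg} (Certified Regression)}\label{app:reg}

\subsection{Sampling Scheme}

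Every nonempty finite action set $E$ has a \emph{spanner} \citep{awerbuch2008}. This is a list $a_1,\dots,a_D\in E$, with repetitions allowed, such that evaluation of polynomials at any $a\in E$ is a combination of the evaluations at the $a_i$ with coefficients in $[-1,1]$. We fix one for each $E$. To \emph{probe} an action cube $\alpha$ in context $(s,\Dc)$ is to play a uniformly random element of the spanner of $\Dc\cap\alpha$ and record the label. If $\Dc\cap\alpha$ is empty, or if no cube is probed, we play any action in $\Dc$ and record nothing.

Let $\mu$ be the sum, over fine action cubes $\alpha$, of the sub-probability law of the pair $(s,a)$ recorded by probing $\alpha$. Write $\|g\|_G^2=\int_Gg^2d\mu$. Each fine cube $I$ has $\mu(I)\le u/J$. For a union $G$ of fine cubes, put $b_G=\frac uJ\sum_{I\subset G}\rho_I(f)^2$. By Lemma~\ref{lem:bs},
\begin{equation}\label{eq:bias}
\|f-\Pi_wf\|_G^2\le b_G,\qquad b_\Zc\le Cuw^{2\sigma}\le Cu\epsilon^2.
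\end{equation}

Suppose we assign \emph{rates} $\lambda_I\ge0$ to the fine cubes, with sum at most $n$ over the $K$ cubes above each fine state cube. We realize them with $n$ fresh contexts, by probing the action cube of each $I$ above $s$ with probability $\lambda_I/n$. The records in $I$ then have mean measure $\lambda_I\mu$. Each experiment below uses fresh contexts.

Let $\varphi(z)\in\mathbb R^D$ be the monomials in the local coordinates of the coarse cube containing $z$, scaled so that $\|\varphi\|\le1$. Let $\Pc$ be the convex set of functions that equal $\varphi^\top\vartheta_Z$ on each coarse cube $Z$, with $\|\vartheta_Z\|\le C$. We take $C$ large enough that $\Pi_{w'}g\in\Pc$ whenever $|g|\le1$. For a union $G$ of coarse cubes, define the misfit
\[
\Ec_G=\min_{p\in\Pc}\|f-p\|_G^2.
\]
It is additive over coarse cubes. If $f\in\Bc_{\nu'}$, then Lemma~\ref{lem:bs} and $\mu(Z)\le uK(w')^d$ give
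\begin{equation}\label{eq:null}
\Ec_\Zc\le CuK(w')^{2\nu'+d}\le CuKw^{2\nu+d}\le Cu\epsilon^2.
\end{equation}

\subsection{The Test}

We say that $\hat E$ \emph{measures $E$ within $\xi$} if $E/C-\xi\le\hat E\le CE+\xi$ for a constant $C$. If this holds with probability $0.9$, it holds w.h.p.\ for the median of $\Ot(1)$ independent repetitions.

\begin{lemma}[Quadratic Statistic]\label{lem:quad}
Fix $p\in\Pc$ and a union $G$ of $j\ge1$ fine cubes that meets $g$ coarse cubes. From records at rate $\lambda$ on $G$, one can w.h.p.\ measure $\lambda\|f-p\|_G^2$ within $\Ot(\sqrt j+g)+C\lambda b_G$.
\end{lemma}

\begin{proof}
Let $\Phi(z)$ consist of the Riesz representer of the functional $F\mapsto\Pi_wF(z)$ on the RKHS, together with $\varphi(z)$ placed in a separate block for each coarse cube. Scale $\Phi$ by a constant so that $\|\Phi\|\le1$. On $G$ we have $\Pi_wf-p=\langle\vartheta,\Phi\rangle$, with $\|\vartheta\|^2\le Cg$. On each fine cube, $\Phi$ is a vector-valued polynomial. Hence the Gram matrix $M$ of the recorded points has rank at most $Dj$.

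Let $B=M(M+\mathrm{Id})^{-1}$, and let $B^\circ$ be $B$ with its diagonal set to zero. Jensen's inequality gives $B_{ii}\le M_{ii}/(1+M_{ii})\le\frac12$. Also, $\|B^\circ\|_{\rm op}\le1$ and $\|B^\circ\|_F^2\le Dj$. The vector of labels minus $p$ is $Y=\psi+\varepsilon$, where $\psi$ lists the values of $f-p$. Given the contexts and actions, the entries of $\varepsilon$ are independent, centered and bounded. Our statistic is $Y^\top B^\circ Y$.

Let $\rho$ list the values of $f-\Pi_wf$. The ridge regression identity gives
\[
\psi^\top(\mathrm{Id}-B)\psi=\min_{\vartheta'}\Big\{\sum_i\big(\psi_i-\langle\vartheta',\Phi(z_i)\rangle\big)^2+\|\vartheta'\|^2\Big\}\le\|\rho\|^2+Cg.
\]
Therefore $\frac12\|\psi\|^2-\|\rho\|^2-Cg\le\psi^\top B^\circ\psi\le\|\psi\|^2$. By Hoeffding's inequality, w.h.p.\ $|2\psi^\top B^\circ\varepsilon|\le\frac14\|\psi\|^2+\Ot(1)$. The form $\varepsilon^\top B^\circ\varepsilon$ has mean zero. The Hanson--Wright inequality \citep{rudelson2013} bounds it by $\Ot(\|B^\circ\|_F)=\Ot(\sqrt j)$.

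Finally, Lemma~\ref{lem:ch} shows that $\|\psi\|^2$ measures $\lambda\|f-p\|_G^2$ within $\Ot(1)$, and that $\|\rho\|^2\le2\lambda b_G+\Ot(1)$.
\end{proof}

The error $\sqrt j$ grows with the number of cubes that are sampled. The next lemma lets us sample fewer cubes at a higher rate.

\begin{lemma}[Random Selection]\label{lem:sel}
Let numbers $E_i\ge0$ be divided into groups of size $k$. Suppose $\hat E_i$ measures $E_i$ within $\xi+b_i$, where $\xi$ is known and $b_i\ge0$. Call $i$ heavy if $\hat E_i\ge2\xi$, and light otherwise. Pick one index uniformly and independently from each group, and let $L$ be the set of light indices picked. Suppose a second experiment gives $\hat E_L$, which w.h.p.\ measures $k\sum_{i\in L}E_i$ within $\xi'+k\sum_{i\in L}b_i$. Then, with probability at least $0.9$,
\[
\hat E_L+\sum_{i\ \rm heavy}\hat E_i\quad\text{measures}\quad\sum_iE_i\quad\text{within}\quad C\Big(k\xi+\xi'+\sum_ib_i\Big).
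\]
\end{lemma}

\begin{proof}
Let $C_1$ be the constant in the first measurements. A heavy index has $\xi\le\hat E_i/2$, so $\hat E_i\le2C_1E_i+2b_i$ and $E_i\le C_1(\frac32\hat E_i+b_i)$. This deals with the heavy sum.

A light index has $E_i\le C_1(3\xi+b_i)$. Let $E_{\rm light}$ be the sum over light indices. By Markov's inequality, with probability at least $0.98$, both $k\sum_LE_i\le100E_{\rm light}$ and $k\sum_Lb_i\le100\sum_ib_i$.

For the other direction, consider $k\sum_L\min\{E_i,3C_1\xi\}$. Its mean $\bar E$ is at least $E_{\rm light}-C_1\sum_ib_i$. Its variance is at most $3C_1k\xi\bar E$, by independence of the groups. By Chebyshev's inequality, it is at least $\bar E/2-150C_1k\xi$ with probability at least $0.99$.
\end{proof}

We apply Lemma~\ref{lem:sel} twice, taking medians each time.

\textbf{Selection of fine cubes.} Let $G$ be a union of $g$ coarse cubes, on which we may sample at rate $\lambda$. We claim that $\lambda\Ec_G$ can be measured w.h.p.\ within
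\begin{equation}\label{eq:inner}
\Ot\Big(\frac K{K'}+\sqrt{\frac{gJ}{J'}}+g\Big)+C\lambda b_G.
\end{equation}
First fit $\hat p\in\Pc$ by least squares at rate $\lambda$. On each coarse cube, $\Pc$ is a bounded convex class of dimension $D$. By convexity, the variance of the excess square loss is at most a constant times its mean. Bernstein's inequality on a $1/n$-net then gives $\lambda\|f-\hat p\|_Z^2\le\lambda\Ec_Z+\Ot(1)$. Hence
\[
\lambda\Ec_G\le\lambda\|f-\hat p\|_G^2\le\lambda\Ec_G+\Ot(g).
\]
Next apply Lemma~\ref{lem:sel} to $E_I=\lambda\|f-\hat p\|_I^2$, for the fine cubes $I\subset G$. A group consists of the $k=K/K'$ fine cubes that share a coarse cube and a fine state cube. There are $gJ/J'$ groups. Lemma~\ref{lem:quad} on single cubes provides the first measurements, with $\xi=\Ot(1)$ and bias terms $C\lambda b_I$. For the second experiment, sample the cubes in $L$ at rate $k\lambda$, and no others. This does not increase the sum of the rates above any fine state cube. Lemma~\ref{lem:quad} on the union of $L$ gives $\xi'=\Ot(\sqrt{gJ/J'}+g)$. This proves \eqref{eq:inner}.

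\textbf{Selection of coarse cubes.} Let $\lambda_0=n/K$. Apply Lemma~\ref{lem:sel} to $E_Z=\lambda_0\Ec_Z$. A group consists of the $K'$ coarse cubes above one coarse state cube. For the first measurements, use \eqref{eq:inner} with $g=1$ and rate $\lambda_0$, on all coarse cubes in parallel. For the second experiment, use it with $g\le J'$ and rate $K'\lambda_0$, on the union of the selected light cubes. In both cases the rates above each fine state cube sum to at most $n$. We thus measure $\lambda_0\Ec_\Zc$ within
\[
\Ot\Big(K+K'\sqrt{J/J'}+\sqrt J+J'+\lambda_0b_\Zc\Big)=\Ot(\tau).
\]
Here we used \eqref{eq:bias}, together with $K\le\sqrt J$ and $K'\le\sqrt{J'}$, which follow from $d_S\ge2d_A$.

Note that $\tau\le\lambda_0\epsilon^2\le2\tau$. \textsc{Regress} rejects if the measurement exceeds a sufficiently large threshold of size $\Ot(\tau)$. By \eqref{eq:null}, this proves (ii). If it does not reject, then $\Ec_\Zc=\Ot(\epsilon^2)$.

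\subsection{The Fit}

Suppose $\Ec_\Zc=\Ot(\epsilon^2)$, and let $p\in\Pc$ attain it. For a coarse cube $Z$, put
\[
\omega_Z=\E\max_{a\in\Dc:\,(s,a)\in Z}(f-p)^2(s,a),
\]
where an empty maximum is zero. Bound each maximum by a sum of maxima over fine action cubes, and apply the spanner property to $\Pi_wf-p$. This gives
\begin{equation}\label{eq:omega}
\sum_Z\omega_Z\le2D^2\|\Pi_wf-p\|_\Zc^2+2b_\Zc=\Ot(\epsilon^2).
\end{equation}

We run phases $k=K',K'/2,\dots,1$. In phase $k$, each context $X$ has $k$ \emph{active} coarse cubes above its state, determined by $X$ and the data of earlier phases. Initially all $K'$ are active. For each of $n$ fresh contexts, probe the action cube of a uniformly random active cube. In each coarse cube $Z$, compute the ridge regression fit $\hat p$ with matrix $\Sigma_Z=\mathrm{Id}+\sum_{z_i\in Z}\varphi(z_i)\varphi(z_i)^\top$, using only this phase. Define
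\[
\ell_Z(X)=\I\{Z\text{ is active at }X\}\max_{a\in\Dc:\,(s,a)\in Z}\|\varphi(s,a)\|^2_{\Sigma_Z^{-1}}.
\]
For each $X$, \emph{retire} the $\lceil k/2\rceil$ active cubes with the smallest $\ell_Z(X)$. On those cubes, let $\tilde f(X,a)$ be $\hat p(s,a)$ clipped to $[0,1]$. After the last phase, $\tilde f$ is defined for all $X$ and $a\in\Dc$.

Consider one phase. Let $\bar\Sigma_Z$ be the expectation of $\Sigma_Z-\mathrm{Id}$ given the earlier phases. Lemma~\ref{lem:tr}, applied to $|\varphi^\top\vartheta|\I_Z$ with $\|\vartheta\|\le1$, gives $\bar\Sigma_Z\preceq\Ot(1)\Sigma_Z$. An active cube is probed with probability $1/k$. So the spanner property gives, for a new context,
\begin{equation}\label{eq:lev}
\E\,\ell_Z(X)\le D^2\,\frac kn\,\mathrm{tr}\big(\Sigma_Z^{-1}\bar\Sigma_Z\big)=\Ot(k/n).
\end{equation}

The ridge coefficients satisfy
\[
\Sigma_Z(\hat\vartheta_Z-\vartheta_Z)=-\vartheta_Z+\sum_{z_i\in Z}\varphi(z_i)(f-p)(z_i)+\sum_{z_i\in Z}\varphi(z_i)\varepsilon_i.
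\]
We bound the three terms in the squared $\Sigma_Z^{-1}$ norm. The first is at most $C$. The second is at most $\sum_{z_i\in Z}(f-p)^2(z_i)\le2n\omega_Z/k+\Ot(1)$, by Lemma~\ref{lem:ch}. The third is $\Ot(1)$, by Hoeffding's inequality in $D$ coordinates. Thus, on an active cube,
\[
(\hat p-p)^2(s,a)\le\Ot\big(1+n\omega_Z/k\big)\,\ell_Z(X),\qquad a\in\Dc.
\]
A retired cube has $\ell_Z(X)\le\frac2k\sum_{Z'}\ell_{Z'}(X)$. By \eqref{eq:omega} and \eqref{eq:lev}, the expected maximum of $(\hat p-p)^2$ over the actions retired in this phase is at most
\[
\Ot\Big(\frac1k\sum_Z\E\ell_Z+\frac nk\sum_Z\omega_Z\E\ell_Z\Big)=\Ot\Big(\frac{J'K'}n+\sum_Z\omega_Z\Big)=\Ot(\epsilon^2).
\]
Summing over phases and using $\|f-p\|_{\rm mix}^2\le\sum_Z\omega_Z$, we get $\|f-\tilde f\|_{\rm mix}^2=\Ot(\epsilon^2)$.

Finally, draw $n$ more contexts. Let $\hat f$ minimize the empirical version of $\|g-\tilde f\|_{\rm mix}^2$ over $g\in\Bc_\nu$, which is compact in the supremum norm. Apply Lemma~\ref{lem:tr} in both directions to the functions $X\mapsto\frac12\max_{a\in\Dc}|g-\tilde f|$. Since $f\in\Bc_\nu$,
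\[
\|\hat f-\tilde f\|_{\rm mix}^2\le C\|f-\tilde f\|_{\rm mix}^2+\Ot(1/n).
\]
This proves (i). We used $\Ot(1)$ experiments with $n$ contexts each. \qed

\section{Proof of Theorem~\ref{thm:exp} (Exploration)}

Let $\Wc_h$ be the class of all functions $W_h$ in \eqref{eq:W}, and set $W_{H+1}=0$. The gaps and action sets are fixed before the call. So Lemma~\ref{lem:bs} shows that $\Fc$ and $\Wc_h$ have entropy $\Ot(x^{-q})$. By \eqref{eq:closed}, $P_hW\in\Fc$ for all $W\in\Wc_{h+1}$. Since $q<2$, Dudley's entropy bound and the bounded differences inequality show that the average of $W_1$ over the stored initial states is within $\Ot(n^{-1/2})=\Ot(\epsilon)$ of $\E W_1(s_1)$, uniformly over $\Wc_1$.

The next lemma is where the multiplicative slack $\gamma$ is used.

\begin{lemma}[Multiplicative Error]\label{lem:mult}
W.h.p., the following hold in all rounds $t$ and for all $h<H$. A candidate with $f_h=P_hW_{h+1}$ satisfies \eqref{eq:c2}. Every candidate satisfying \eqref{eq:c2} has
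\[
\sum_{i<t}e_h(z_h^i)^2=\Ot(\sqrt J),\qquad\text{where } e_h=(f_h-\gamma P_hW_{h+1}-2\epsilon)_+.
\]
\end{lemma}

\begin{proof}
For $f,g\in\Fc$, $W\in\Wc_{h+1}$ and $x\in\Xc$, write $\chi_i=\chi_{f,g,x}(z_h^i)$. We claim that each of
\[
\sum_{i<t}\chi_i\,[P_hW](z_h^i)\qquad\text{and}\qquad\sum_{i<t}\chi_i\,W(s_{h+1}^i)
\]
is at most $1+\frac1H$ times the other, plus $\frac x8\sum_{i<t}\chi_i+\beta x^{-q}$.

To prove this, replace $f$, $g$ and $W$ by elements of nets of radius $x/(100H\log n)$. The weights change by a factor at most $\exp(\frac1{20H})$, and $W$ changes by at most $x/50$. For net elements, Lemma~\ref{lem:ch} and a union bound give the comparison with factor $1+\frac1{2H}$ and additive term $\Ot(x^{-q})$. We have $(1+\frac1{2H})\exp(\frac1{10H})\le1+\frac1H$, and the changes in $W$ contribute at most $\frac{3x}{50}\sum_i\chi_i$. The claim follows for large $\beta$.

One direction of the claim is the first assertion. For the second, take $g=P_hW_{h+1}$ in \eqref{eq:c2} and put $\phi_i=(f_h-\gamma g)(z_h^i)\in[-4,1]$. Combining \eqref{eq:c2} with the other direction gives
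\[
\sum_{i<t}\chi_i(\phi_i-x)\le3\beta x^{-q}.
\]
Terms with $\phi_i<x$ have $\chi_i\le1/n$, so their sum is at least $-5$. Terms with $\phi_i\ge2x$ have $\chi_i=1$, so each is at least $x$. The remaining terms are nonnegative. Hence $\#\{i<t:\phi_i\ge2x\}=\Ot(x^{-1-q})$. It follows that
\[
\sum_{i<t}e_h(z_h^i)^2\le16\sum_{x\in\Xc}x^2\,\#\{i<t:\phi_i\ge2x\}=\Ot\big(1+\epsilon^{1-q}\big).
\]
Finally, $\epsilon^{1-q}\le\epsilon^{-d_S/(2\sigma)}\le\sqrt J$, because
\[
\frac{d_S}2-\sigma(q-1)=\frac{\nu(2\nu+d_S-d_A)}{2\nu+d}\ge0.\qedhere
\]
\end{proof}

\textbf{Proof of (i).} Let the superscript $t$ mark the candidate chosen in round $t$. At $z=(s,a)$ with $a$ chosen by $\pi_t$,
\[
W_h^t(s)\le\gamma[P_hW_{h+1}^t](z)+e_h^t(z)+2\epsilon+(\psi_h^t)^*(z)-\ct_h(z).
\]
Unrolling and using $1\le\gamma^{h-1}\le8$ gives
\begin{equation}\label{eq:unroll}
\E W_1^t(s_1)+\ct(\pi_t)\le8\sum_h\E_{\pi_t}\big[e_h^t(z_h)+(\psi_h^t)^*(z_h)+2\epsilon\big].
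\end{equation}

By Lemmas~\ref{lem:mult} and~\ref{lem:tr}, $\sum_{i<t}\E_{\pi_i}e_h^t(z_h)^2=\Ot(\tau)$. The law of $z_h$ has density at most $u$ with respect to Lebesgue measure times counting measure on $\Ac_h(s)$. This measure has mass $\Ot(K)$. Lemma~\ref{lem:cov} gives
\[
\sum_t\E_{\pi_t}e_h^t(z_h)=\Ot\big(K+\sqrt{K\tau n}\big)=\Ot(n\epsilon).
\]

By \eqref{eq:c1} and Lemma~\ref{lem:tr}, $\sum_{i<t}\E_{\pi_i}(\psi_h^t)^*(z_h)^2=\Ot(n\epsilon^2)$. The function $\psi_h^*(z)$ depends only on the pair $(s,x_h(z))$. This pair has density at most $u$ with respect to a measure of mass $|\Xc|=\Ot(1)$. Lemma~\ref{lem:cov} gives $\sum_t\E_{\pi_t}(\psi_h^t)^*(z_h)=\Ot(n\epsilon)$. Averaging \eqref{eq:unroll} over $t$, we obtain
\begin{equation}\label{eq:avg}
\frac1n\sum_t\E W_1^t(s_1)+\ct(\bar\pi)=\Ot(\epsilon).
\end{equation}
Both terms are nonnegative, so (i) follows.

\textbf{Proof of (ii).} Let $\psi_1,\dots,\psi_H$ be as stated. By Lemma~\ref{lem:tr}, they satisfy \eqref{eq:c1} in every round if $\beta$ is large. Complete them to a candidate by setting $f_h=P_hW_{h+1}$, backwards in $h$. Then $W_h\le(H-h+1)/H$, so the truncation in \eqref{eq:W} has no effect. By Lemma~\ref{lem:mult}, this candidate is feasible in every round. The choice of candidates and \eqref{eq:avg} therefore give $\E W_1(s_1)=\Ot(\epsilon)$.

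It remains to pass from the reduced action sets to all actions. Let $F$ be either $P_hW_{h+1}$ or $\psi_h/H$. For $a'\in\Ac_h(s)$, definition \eqref{eq:W} gives $|F(s,a')|\le W_h(s)+\ct_h(s,a')$. Let $\bar\rho(s)$ be the largest $\rho_I(F)$ among fine cubes above $s$. By Lemma~\ref{lem:bs},
\[
\int\bar\rho(s)^2ds\le w^{d_S}\sum_I\rho_I(F)^2\le Cu^2\epsilon^2.
\]
So $\E_\pi\bar\rho(s_h)=\Ot(\epsilon)$ for every $\pi$, by \eqref{eq:closed}.

Fix any action $a$. Apply the defining property of $\Ac_h(s)$ to the polynomial $\Pi_wF(s,\cdot)$ on the fine action cube of $a$, at level $x_h(s,a)$. We find $a'\in\Ac_h(s)$ with $\ct_h(s,a')\le2\ct_h(s,a)+\epsilon$ and $|F(s,a)|\le(1+\frac1H)|F(s,a')|+3\bar\rho(s)$. Consequently,
\[
\E_\pi|F(z_h)|\le\big(1+\tfrac1H\big)\E_\pi W_h(s_h)+4\E_\pi\ct_h(z_h)+\Ot(\epsilon).
\]
With $F=P_hW_{h+1}$, induction on $h$ gives $\E_\pi W_h(s_h)\le11\ct(\pi)+\Ot(\epsilon)$. With $F=\psi_h/H$, we then get $\E_\pi|\psi_h(z_h)|\le26H\ct(\pi)+\Ot(\epsilon)$. Summing over $h$ proves (ii). \qed

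\section{Proof of Theorem~\ref{thm:front} (Attainable Exponents)}

\subsection{Upper Bound}

Let $\Vc_j=\{i2^{-j}:1\le i\le4^j\}$ and $u_j=j$. Run $\pi$-AVI with these inputs, where $j=j(T)\to\infty$ so slowly that the factor hidden in Theorem~\ref{thm:regret} is $T^{o(1)}$. For fixed $\nu$ and $u$ and large $T$, we have $\Mc(\nu,u)\subset\Mc(\nu_j,u_j)$ for some $\nu_j\in\Vc_j$ with $\nu_j\to\nu$. Since $\theta_m$ is continuous, it is attainable.

\subsection{Lower Bound}

Let $\theta$ be attainable, and fix a policy that attains it and a smoothness $\nu$. Constants may now depend on $\nu$. In all instances, the initial state is uniform, unspecified transitions are uniform, and unspecified rewards are zero.

Let $G$ be the set of states whose first coordinate is at most $\frac12$. Let $1/w$ be a large even integer, and put $\eta=w^\sigma\le\frac14$. In this section, $J=w^{-d_S}/2$ counts the state cubes in $G$, and $K=w^{-d_A}$. Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\phi_{j,\alpha}$ be its rescaled copy on the product of state cube $j$ and action cube $\alpha$. For signs $\xi_j$ and action cubes $\alpha_j$, define
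\[
f=\eta\sum_{j=1}^J\xi_j\phi_{j,\alpha_j}.
\]
For integer $k\ge0$, the order $k$ Sobolev norm of $f$ is at most $C\eta w^{-k}\sqrt{Jw^d}\le C\eta w^{d_A/2-k}$. By interpolation, $\|f\|_\nu\le C\eta w^{-\sigma}=C$. All instances below therefore lie in $\Mc(\nu,u)$ for a constant $u$.

\textbf{Step 1: $\theta(\nu)\ge\theta^\star(\nu)$.} This is the standard argument for parallel bandit problems. Let the first reward be Bernoulli with mean $\frac12+f$. Take all signs positive and the $\alpha_j$ independent and uniform. Fix $j$, and compare with the model in which bump $j$ is removed. State cube $j$ is visited $T/(2J)$ times in expectation. So the Kullback--Leibler divergence from that model to the true one, averaged over $\alpha_j$, is at most $C\eta^2T/(JK)$. Take $w$ to be a small multiple of $T^{-1/(2\sigma+d)}$. By Pinsker's inequality, the average total variation distance is then at most $\frac14$.

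Each initial state is independent of the past. Given that it lies in the central part of cube $j$, where the bump reaches its full height, the agent thus chooses an action in $\alpha_j$ with probability at most $\frac1K+\frac14\le\frac34$. Otherwise it loses $\eta$. The central parts have total volume $2^{-d_S-1}$. The average regret is therefore at least $\eta T/C$, which is of order $T^{\theta^\star(\nu)}$.

Now put $m=\min\{1,\inf_{\nu''}\theta(\nu'')\}$. By Step 1, $m\ge\frac12$, and clearly $\theta(\nu)\ge m$. It remains to prove $\theta(\nu)\ge1-m\sigma/(\nu+d)$. We may assume that the right side exceeds $m$, and in particular that $m<1$. Fix any $y$ with
\[
\frac{m\sigma}{\nu+d}<y<1-m,
\]
and choose $w$ so that $\eta$ is of order $T^{-y}$. We show that $\theta(\nu)\ge1-y$.

\textbf{Step 2: a region that is costly to enter.} Write $a^{(1)}$ for the first coordinate of the action. At step 1, the next state is uniform on $G$ with probability $a^{(1)}$, and uniform on its complement otherwise. The first reward is deterministic and equals $c_0\eta(1-a^{(1)})$, where $c_0=2^{-d_S-3}$. The second reward is Bernoulli with mean $\frac12+f$. Let $N$ count the episodes with $s_2\in G$.

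In the \emph{null} model, $f=0$, and the expected regret is at least $c_0\eta\,\E_0N$. For every $\nu''$, the null model lies in $\Mc(\nu'',u'')$ with $u''$ independent of $T$. Hence
\[
\E_0N\le T^{m+o(1)}/\eta.
\]
Define
\[
n_1=\frac{K\sqrt J}{\eta^2\log T},\qquad n_0=\big\lfloor\min\{n_1,T/2\}\big\rfloor.
\]
The quantity $K\sqrt J/\eta$ is of order $T^{y(\nu+d)/\sigma}$. By the choice of $y$, we have $\E_0N=o(n_0)$. So $N<n_0$ with null probability tending to one.

In the \emph{mixture} model, all $\xi_j$ and $\alpha_j$ are independent and uniform. With probability tending to one, at least a quarter of the signs are positive. In that case the mean of $\max_af(s,a)$ over $s\in G$ is at least $2c_0\eta$. It is then optimal to enter $G$, and the expected regret is at least $c_0\eta\,\E(T-N)$. It suffices to show that $N<n_0$ also has probability tending to one under the mixture. Some instance then has expected regret at least $\eta T/C$.

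\textbf{Step 3: the models are indistinguishable.} Stop the interaction at the $n_0$-th visit to $G$, or at episode $T$ if that comes first. The event $N<n_0$ is determined by the stopped history. Let $z_i$ be the pair played at the $i$-th visit, and let $\bar f_i$ be the posterior mean of $f(z_i)$ under the mixture, just before the reward is seen. The two models differ only in these rewards. By the chain rule, the divergence from the stopped null law to the stopped mixture law is at most $C\,\E_0\sum_{i\le n_0}\bar f_i^2$.

The prior and the likelihood both factorize over state cubes. Let $\varepsilon_i\in\{-1,1\}$ encode the reward at visit $i$. The likelihood ratios in cube $j$, before visit $i$, are
\[
L_{j,\alpha}^\pm=\prod_{i'<i}\big(1\pm2\eta\,\phi_{j,\alpha}(z_{i'})\,\varepsilon_{i'}\big).
\]
If $z_i$ lies in state cube $j$ and action cube $\alpha$, then
\begin{equation}\label{eq:post}
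|\bar f_i|\le\eta\,\frac{|L^+_{j,\alpha}-L^-_{j,\alpha}|}{\sum_{\alpha'}\big(L^+_{j,\alpha'}+L^-_{j,\alpha'}\big)}.
\end{equation}

The agent cannot choose its state cube, since successive visits are independent and uniform on $G$. Also, $n_1/J$ grows polynomially in $T$. By a Chernoff bound, with probability $1-\mathcal O(T^{-2})$, every cube receives at most $2n_1/J$ of the first $n_0$ visits. Put
\[
b=\frac{n_1\eta^2}J=\frac K{\sqrt J\log T}\le\frac{\sqrt2}{\log T},
\]
where the inequality uses $d_S\ge2d_A$.

Under the null model, the $\varepsilon_i$ are fair signs. Apply the maximal Azuma inequality along the first $2n_1/J$ visits to each cube, and use $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$. With probability $1-\mathcal O(T^{-2})$,
\[
|\log L^\pm_{j,\alpha}|\le C\big(\sqrt{b\log T}+b\big)\le C\sqrt{b\log T}\le C
\]
for all $j$, $\alpha$ and $i\le n_0$. On this event, \eqref{eq:post} gives $|\bar f_i|\le C\eta\sqrt{b\log T}/K$. Outside it, $|\bar f_i|\le1$. The divergence is therefore at most
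\[
\frac{Cn_1\eta^2b\log T}{K^2}+\frac CT=\frac{CJb^2\log T}{K^2}+\frac CT=\frac C{\log T}+\frac CT\longrightarrow0.
\]
By Pinsker's inequality, $N<n_0$ has probability tending to one under the mixture. Thus $\theta(\nu)\ge1-y$. Letting $y$ decrease to $m\sigma/(\nu+d)$ proves $\theta(\nu)\ge\theta_m(\nu)$. \qed

\end{document}
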